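# EXACT DUALITY IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING WITH AN ORDERING CONE

Claude

*Autonomous unpublished manuscript*

This paper treats fractional programs whose $m$ objectives are ordered by a pointed closed convex cone with nonempty interior. For differentiable pre-invex data, a compact feasible set and Slater's condition, we extend both duals of Coladas, Li and Wang to such cones, with no duality gap. A dual solution is now a family of multipliers. The strict form of each dual attains exactly the properly efficient values of the program, using $O(\delta^{-(m-1)})$ multipliers when the margin of properness is $\delta$. This order is sharp for these duals. For second order cones the second dual needs only $O(\delta^{-m/2})$ multipliers, and for $m\geqslant3$ no certificate made of linear inequalities in the numerators and denominators has a smaller worst-case order.

## 1. Introduction

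Duals for programs with several ratio objectives have been constructed in many ways. Weir [12] treated a Mond–Weir dual at properly efficient solutions, and Egudo [4] considered duals of Bector and Schaible type. Chandra, Craven and Mond [2] worked with a vector-valued Lagrangian, Tran Quoc Chien [11] with an abstract duality scheme, and Boţ, Chares and Wanka [1] with conjugate functions. The closest work is that of Coladas, Li and Wang [3], who proved weak and strong duality for two duals at weakly efficient solutions of pre-invex programs. They asked whether their theory holds for efficient solutions, and how it extends from $\mathbb R^m_+$ to a convex ordering cone $K$. We know of no published answer to the second question for ratios with different denominators.

Clearing denominators multiplies the objective vector by a diagonal matrix, which need not preserve $K$. It is therefore not enough to take the weights in the dual cone $K^*$. For example, let $K=\{y\mid y_1\geqslant0,\ y_1+y_2\geqslant0\}$ and $F(x)=(-x,\,2x/(1+x))$ on $[0,2]$. The point $0$ satisfies the Kuhn–Tucker conditions with weight $(1,1)\in K^*$, yet $F(0)-F(2)\in\operatorname{int}K$. So even weak duality fails.

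We let a dual solution consist of several dual points of the kind used in [3], each responsible for a convex set of denominator vectors. For a compact feasible set, Section 3 proves exact strong duality at all weakly efficient solutions. It also proves duality in the sense of efficiency, with a finite family, precisely at the properly efficient solutions. Sections 4 and 5 estimate the size of this family. For cones whose interior contains $\mathbb R^m_+\setminus\{0\}$, the worst-case size for the second dual has the following order.

| Ordering cone | Size at margin $\delta$ |
|---|---|
| polyhedral | $\delta^{-(m-1)}$ |
| linear image of the $q$-norm cone, $2<q<\infty$ | $\delta^{-(m-1)+(m-2)/q}$ |
| linear image of the second order cone | $\delta^{-m/2}$ |

Several tools are borrowed. Treating the denominators as parameters is familiar from sums of ratios [5]. Our use of Kakutani's theorem [10] is the best-reply argument of game theory. The covering by slowly varying norms follows Hörmander [8, Section 1.4], and the last step of Theorem 5.2 is the hiding set argument of Kaibel and Weltge [9].

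## 2. Preliminaries

We write $x\cdot y$ for the inner product, $|x|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The operations $x\circ y$ (product), $x/y$ and $e^x$, and inequalities between vectors, are coordinatewise.

Throughout, $m\geqslant2$ and $K\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior. Put
$$\sigma(\lambda)=\min\{\lambda\cdot k\mid k\in\partial K,\ |k|=1\}.$$
This function is concave, positively homogeneous and $1$-Lipschitz. Every vector of $K$ is a sum of two boundary vectors. Hence $K^*=\{\sigma\geqslant0\}$, and for $\lambda\in K^*$ the number $\sigma(\lambda)$ is the radius of the largest ball about $\lambda$ in $K^*$. Fix a unit vector $\lambda^+\in\operatorname{int}K^*$ and put $\sigma_0=\sigma(\lambda^+)$.

Recall that $\operatorname{dist}(y,-K)=\max\{\lambda\cdot y\mid\lambda\in K^*,\ |\lambda|\leqslant1\}$. Testing with $\frac12(\lambda/|\lambda|+\varepsilon y/|y|)$ gives
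$$\sigma(\lambda)\geqslant\varepsilon|\lambda|>0,\quad\lambda\cdot y\geqslant0\quad\Longrightarrow\quad\operatorname{dist}(y,-K)\geqslant\varepsilon|y|/2.\tag{2.1}$$

Our program, ordered by $K$, is
$$(\mathrm{VFP})\qquad\text{V-minimise }F(x)=f(x)/l(x)\quad\text{subject to }x\in X=\{x\in X'\mid g(x)\leqq0\},$$
where $X'\subset\mathbb R^n$ is open, $f,l:X'\to\mathbb R^m$ and $g:X'\to\mathbb R^p$.

**Definition 2.1.** A vector $\omega$ is a *weak lower bound* if $F(x)-\omega\notin-\operatorname{int}K$ for all $x\in X$. For $0<\delta\leqslant1$, it is a *$\delta$-lower bound* if
$$\operatorname{dist}(F(x)-\omega,-K)\geqslant\delta|F(x)-\omega|\quad\text{for all }x\in X.$$
A point $\bar x\in X$ is *weakly efficient* if $F(\bar x)$ is a weak lower bound, and *$\delta$-proper* if $F(\bar x)$ is a $\delta$-lower bound. It is *properly efficient* if it is $\delta$-proper for some $\delta$.

The last notion is Henig's global proper efficiency [7].

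**Definition 2.2.** Let $Q$ be a convex cone. A function $h$ is *$Q$-pre-invex* with respect to $\eta:X'\times X'\to\mathbb R^n$ if, for all $x,x'\in X'$ and $0<\theta<1$, the point $x''=x'+\theta\eta(x,x')$ lies in $X'$ and
$$\theta h(x)+(1-\theta)h(x')-h(x'')\in Q.$$

Let $P$ be the convex cone generated by those coordinate vectors $\pm e_i$ which lie in $K$, with $P=\{0\}$ if there are none. Both $P$ and $P^*$ are invariant under positive diagonal matrices, and $K^*\subset P^*$. Our standing assumptions are these.

* **(A1)** The functions $f,l,g$ are differentiable, and $l>0$ on $X'$.
* **(A2)** For one $\eta$, the function $f$ is $P$-pre-invex, $l$ is $\{0\}$-pre-invex and $g$ is $\mathbb R^p_+$-pre-invex.
* **(A3)** The set $X$ is compact, and $g(x)<0$ for some $x\in X'$.

If $K\supset\mathbb R^m_+$, then (A2) is exactly the pre-invexity hypothesis of [3]. For every $K$ it allows affine $f,l$ with convex $g$ and $X'$. Compactness is not assumed in [3].

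Fix $\Gamma>1$ such that $l(X)$ lies in
$$\Delta=\{d>0\mid d_i\leqslant\Gamma d_k\text{ for all }i,k\}.$$
Constants in $O(\cdot)$ depend only on $K$, $\Gamma$ and fixed data attached to $K$. In particular they do not depend on $n$, $p$ or $\delta$.

We quote two facts due to Weir and Jeyakumar; see also [3, Lemmas 2.1 and 2.3].

**Lemma 2.1.** [13] *A stationary point of a differentiable $\mathbb R_+$-pre-invex function is a global minimiser. If $h$ is $\mathbb R^s_+$-pre-invex and $h(x)<0$ has no solution in $X'$, then $w\cdot h\geqslant0$ on $X'$ for some nonzero $w\geqq0$.*

Call $(\mu,v)\in(P^*\setminus\{0\})\times\mathbb R^m$ a *valid pair* if $\mu\cdot(f-v\circ l)\geqslant0$ on $X$. For $U\in\mathbb R^{m\times p}$ put
$$G(x,v,U)=f(x)-v\circ l(x)+Ug(x).$$

**Lemma 2.2.** *Let $\mu\in P^*\setminus\{0\}$. The pair $(\mu,v)$ is valid if and only if there are $x\in X'$ and $U$ with*
$$U^T\mu\geqq0,\qquad\nabla_xG(x,v,U)\mu=0,\qquad\mu\cdot G(x,v,U)\geqslant0.\tag{2.2}$$
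*For a valid pair, $x$ may be any minimiser of $\mu\cdot(f-v\circ l)$ on $X$, and $U$ may be chosen with $Ug(x)=0$, and with nonnegative entries if $\mu\geqq0$.*

**Proof:** Put $\varphi=\mu\cdot(f-v\circ l)$. Under (2.2), the pre-invex function $\varphi+(U^T\mu)\cdot g$ is nonnegative at a stationary point, and hence on $X'$. So $\varphi\geqslant0$ on $X$.

Conversely, let the pair be valid and let $x$ minimise $\varphi$ on $X$. Apply Lemma 2.1 to $(\varphi-\varphi(x),g)$. Slater's condition makes the first multiplier positive, so $\varphi+w\cdot g\geqslant\varphi(x)$ on $X'$ for some $w\geqq0$. Thus $w\cdot g(x)=0$, and $x$ is stationary for $\varphi+w\cdot g$. Take $U=\mu w^T/|\mu|^2$. ∎

Given $\omega$, define the compact convex set
$$Z=\operatorname{conv}\{(f(x)-\omega\circ l(x),\,l(x))\mid x\in X\}.$$

**Lemma 2.3.** *Let $(a,d)\in Z$ and $y=a/d$. There are $x\in X$ and $k\in P$ with $d=l(x)$ and $y=F(x)-\omega+k$. If $\omega$ is a weak lower bound, then $y\notin-\operatorname{int}K$. If $\omega$ is a $\delta$-lower bound, then*
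$$\operatorname{dist}(y,-K)\geqslant\delta'|y|,\qquad\text{where }\delta'=\sigma_0\delta/3.$$

**Proof:** The first assertion follows from (A2) by induction on the length of a convex combination. The second follows from $P\subset K$. For the third, put $y'=F(x)-\omega$ and $D=\operatorname{dist}(y,-K)$. Then
$$D\geqslant\operatorname{dist}(y',-K)\geqslant\delta|y'|,\qquad D\geqslant\lambda^+\cdot y\geqslant\sigma_0|k|-|y'|.$$
Hence $|y|\leqslant|y'|+|k|\leqslant3D/(\sigma_0\delta)$. ∎

## 3. Duality I

As in [3], let $L(x,U)=(f(x)+Ug(x))/l(x)$. Put
$$T_1=\{(x,U,\mu)\mid x\in X',\ \mu\in P^*\setminus\{0\},\ U^T\mu\geqq0,\ \nabla_xL(x,U)(\mu\circ l(x))=0\}.$$
To an element of $T_1$ we attach the pair $(\mu,v)$ with $v=L(x,U)$. The definition of $v$ and the quotient rule give
$$G(x,v,U)=0,\qquad\nabla_xG(x,v,U)\mu=\nabla_xL(x,U)(\mu\circ l(x)).\tag{3.1}$$
So this pair is valid by Lemma 2.2.

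**Definition 3.1.** Given $\omega$, a pair $(\mu,v)$ *serves* a vector $d>0$ if $\lambda=\mu\circ d$ lies in $K^*\setminus\{0\}$ and $\lambda\cdot(v-\omega)\geqslant0$. It serves $d$ *strictly* if $\lambda\in\operatorname{int}K^*$ and either $\lambda\cdot(v-\omega)>0$ or $v=\omega$.

The vectors served by a pair form a convex cone, and those served strictly form an open convex cone. The first dual is
$$(\mathrm{D1})\qquad\begin{cases}\text{V-maximise}&\omega\\ \text{subject to}&(x^j,U^j,\mu^j)\in T_1\quad(j\in J),\\&\text{every }d\in\Delta\text{ is served by some }(\mu^j,L(x^j,U^j)).\end{cases}$$
A feasible solution has *value* $\omega$ and *size* $|J|$. It is *strict* if every $d\in\Delta$ is served strictly.

**Remark 3.1.** For $K=\mathbb R^m_+$, a feasible point $(x,U)$ of the first dual of [3], with weight $\lambda$, gives a solution of (D1) of size one: take $\mu=\lambda/l(x)$ and $\omega=L(x,U)$.

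We begin with weak duality.

**Theorem 3.1.** *The value of a feasible solution of* (D1) *is a weak lower bound. The value of a strict solution is a $\delta$-lower bound for some $\delta>0$.*

**Proof:** Let $x\in X$, let $(\mu,v)$ serve $l(x)$, and put $\lambda=\mu\circ l(x)$. Validity gives
$$\lambda\cdot(F(x)-\omega)\geqslant\lambda\cdot(v-\omega)\geqslant0,\tag{3.2}$$
which proves the first assertion.

For a strict solution, consider for each $j$ and $\varepsilon>0$ the vectors $d$ which are served strictly by the $j$th pair and satisfy $\sigma(\mu^j\circ d)>\varepsilon|\mu^j\circ d|$. These open cones cover $\Delta$, which has a compact base. So one $\varepsilon$ suffices. Now use (3.2) and (2.1). ∎

The converse holds as well.

**Theorem 3.2.** *Assume* (A1)–(A3).

(i) *Every weak lower bound is the value of a feasible solution of* (D1)*, possibly of infinite size.*

(ii) *Every $\delta$-lower bound is the value of a strict solution of size $O(\delta^{-(m-1)})$.*

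**Proof:** Let $\omega$ be the bound. In case (i), let $\Lambda$ be a compact convex base of $K^*$. In case (ii), let
$$\Lambda=\{\lambda+\tfrac12\delta'\lambda^+\mid\lambda\in K^*,\ |\lambda|\leqslant1\}.$$
Fix $d^0\in\Delta$. To $((a,d),\lambda)\in Z\times\Lambda$, with $y=a/d$, assign the set
$$\operatorname*{argmin}_{(a',d')\in Z}\ (\lambda/d^0)\cdot(a'-y\circ d')\ \times\ \operatorname*{argmax}_{\lambda'\in\Lambda}\ \lambda'\cdot y.$$
This correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $((a,d),\lambda)$. Put $\mu=\lambda/d^0\in P^*\setminus\{0\}$. The minimum above is attained at $(a,d)$ and so equals zero. Hence $(\mu,\omega+y)$ is valid.

Choose $x$ and $k$ by Lemma 2.3. Validity at $x$ says that $\sum_i\mu_id_ik_i\leqslant0$. Each term is nonnegative, so $\mu\circ k=0$. Therefore $(\mu,F(x))$ is valid, and $x$ attains the corresponding minimum, which is zero. By Lemma 2.2 and (3.1), there is $U$ with $(x,U,\mu)\in T_1$ and $L(x,U)=F(x)$. Moreover,
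$$\lambda\cdot(F(x)-\omega)=\lambda\cdot y=\max_{\lambda'\in\Lambda}\lambda'\cdot y.$$

In case (i) this maximum is nonnegative by Lemma 2.3, so $d^0$ is served. Take one element of $T_1$ for each $d^0$.

In case (ii) we have $\lambda\in\operatorname{int}K^*$ and $\lambda\cdot k=0$, so $k=0$ and $y=F(x)-\omega$. By the choice of $\Lambda$ and Lemma 2.3,
$$|\lambda|\leqslant2,\qquad\sigma(\lambda)\geqslant\sigma_0\delta'/2,\qquad\lambda\cdot y\geqslant\delta'|y|/2.$$
If $|\tilde d_i/d^0_i-1|\leqslant\sigma_0\delta'/8$ for all $i$, then $|\mu\circ\tilde d-\lambda|\leqslant\sigma_0\delta'/4$. So $\tilde d$ and its positive multiples are served strictly. A grid of $O(\delta^{-(m-1)})$ points $d^0$ in $\{d\in\Delta\mid d_m=1\}$ now suffices. ∎

Together the two theorems give strong duality.

**Corollary 3.1.** *Assume* (A1)–(A3) *and let $\bar x\in X$.*

(i) *The point $\bar x$ is weakly efficient if and only if $F(\bar x)$ is the value of a feasible solution of* (D1)*. That solution is then weakly efficient for* (D1).

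(ii) *The point $\bar x$ is properly efficient if and only if $F(\bar x)$ is the value of a strict solution. That solution is then efficient among the strict solutions, and it can be chosen finite.*

## 4. Duality II

Let $T_2$ consist of all $(x,v,U,\mu)$ with $x\in X'$ and $\mu\in P^*\setminus\{0\}$ which satisfy (2.2). The second dual is
$$(\mathrm{D2})\qquad\begin{cases}\text{V-maximise}&\omega\\ \text{subject to}&(x^j,v^j,U^j,\mu^j)\in T_2\quad(j\in J),\\&\text{every }d\in\Delta\text{ is served by some }(\mu^j,v^j).\end{cases}$$
Value, size and strictness are defined as before. As in duals of Schaible type, we require $\mu\cdot G\geqslant0$ in place of the coordinatewise inequality used in [3].

**Proposition 4.1.** *A solution of* (D1) *gives a solution of* (D2) *with the same value, size and strictness. Theorems 3.1 and 3.2 and Corollary 3.1 also hold for* (D2).

**Proof:** The first assertion is (3.1). The proof of Theorem 3.1 uses only the validity of the pairs, which Lemma 2.2 provides. ∎

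The bound on the size of (D2) improves when $K$ is a product or is curved. Put
$$\mathcal N=\{(u,\lambda)\in(-K)\times K^*\mid|u|=|\lambda|=1,\ \lambda\cdot u=0\},\qquad\alpha(q)=m-1-\frac{m-2}{q}.$$
Every unit vector of $-\partial K$ or of $\partial K^*$ occurs in a pair of $\mathcal N$. Note that $\alpha(2)=m/2$ and $\alpha(\infty)=m-1$.

**Definition 4.1.** For $2\leqslant q<\infty$, the cone $K$ is *round of order $q$* if there is $\gamma>0$ such that
$$-\lambda\cdot u'\geqslant\gamma\,(|u-u'|+|\lambda-\lambda'|)^q\quad\text{for all }(u,\lambda),(u',\lambda')\in\mathcal N.$$

**Remark 4.1.** Roundness is preserved by invertible linear maps. The $q$-norm cone $\{(s,b)\mid s\geqslant\|b\|_q\}$ is round of order $q$. Indeed, up to normalisation its pairs are $u=-(1,b)$ and $\lambda=(1,-c)$, where $\|b\|_q=\|c\|_{q^*}=c\cdot b=1$ and $q^*$ is the conjugate exponent. The number $1-c\cdot b'$ is at least $2-\|b+b'\|_q$ and at least $2-\|c+c'\|_{q^*}$. The moduli of convexity of these two norms are bounded below by multiples of $\varepsilon^q$ and $\varepsilon^2$, respectively [6].

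Fix a $\delta$-lower bound $\omega$, and let $\widehat Z$ be the convex cone of positive multiples of points of $Z$. For $z=(a,d)\in\widehat Z$ with $a\ne0$, let $\hat y_z$ be the unit vector in the direction of $a/d$. Put $h_z=\operatorname{dist}(\hat y_z,-K)$, so that $\delta'\leqslant h_z\leqslant1$. Write the projection of $\hat y_z$ on $K^*$ as $h_z\lambda_z$, and set
$$\tilde\lambda_z=\lambda_z+\tfrac12h_z\lambda^+,\qquad\mu_z=\tilde\lambda_z/d.$$
Since $|\lambda_z|=1$ and $\lambda_z\cdot\hat y_z=h_z$, we have
$$\mu_z\cdot a\geqslant0,\qquad\sigma(\tilde\lambda_z)\geqslant\sigma_0h_z/2,\qquad|\tilde\lambda_z|\leqslant2.\tag{4.1}$$

Call a nonempty open convex cone $V$ of positive vectors *admissible* if, for some $\varepsilon>0$, the cone
$$M=\{\mu\mid\sigma(\mu\circ d)\geqslant\varepsilon|\mu\circ d|\text{ for all }d\in V\}$$
is not $\{0\}$ and contains $\mu_z$ for every $z=(a,d)\in\widehat Z$ with $a\neq0$ and $d\in V$.

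**Lemma 4.1.** *If $N$ admissible cones cover $\Delta$, then* (D2) *has a strict solution of value $\omega$ and size at most $N$.*

**Proof:** Choose in each cone $V$ a subcone $V'$ with compact base, so that these subcones still cover $\Delta$. By Lemma 2.2 it suffices to find a valid pair which serves $V'$ strictly.

The cone $M$ is closed, convex and pointed. By (4.1), the convex cone
$$A=\{a\mid(a,d)\in\widehat Z\text{ for some }d\in V\}$$
misses $-\operatorname{int}M^*$. Separation gives $\mu\in M\setminus\{0\}$ with $\mu\cdot a\geqslant0$ on $A$. If $A$ is empty, take any nonzero $\mu\in M$.

Next separate $\{(\mu\cdot a,d)\mid(a,d)\in\widehat Z\}$ from $(-\infty,0)\times V$. We obtain $(\beta,\pi)\neq0$ with
$$\beta\geqslant0,\qquad\beta\mu\cdot a+\pi\cdot d\geqslant0\text{ on }Z,\qquad\pi\cdot d\leqslant0\text{ on }V.$$
If $\pi=0$, the pair $(\mu,\omega)$ is as required.

Otherwise $\pi\cdot d<0$ on the open set $V$. Choose $\tilde\mu$ with no zero coordinate, so close to $\mu$ that $\tilde\mu\circ d\in\operatorname{int}K^*$ on $V'$. Choose $R$ with $\tilde\mu\cdot a+R\mathbf1\cdot d\geqslant0$ on $Z$. For small $s>0$, the vector $\mu'=\beta\mu+s\tilde\mu$ has no zero coordinate, and $\pi'=\pi+sR\mathbf1$ satisfies $\pi'\cdot d<0$ on $V'$. Then $(\mu',\omega-\pi'/\mu')$ is valid and serves $V'$ strictly. ∎

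**Theorem 4.1.** *Assume* (A1)–(A3)*. Every $\delta$-lower bound is the value of a strict solution of* (D2) *of the following size.*

(i) *If $K$ is a product of $r$ cones on disjoint groups of coordinates, the size is $O(\delta^{-(m-r)})$, and it is one if $r=m$.*

(ii) *If $K$ is round of order $q$, the size is $O(\delta^{-\alpha(q)})$.*

**Proof:** Below, $\kappa\in(0,1/2)$ is a sufficiently small constant. Implied constants are independent of $\kappa$, except when we count sets.

(i) Choose one index in each group, and let $i^*$ be the chosen index in the group of $i$. For $d^0>0$ with all $d^0_{i^*}=1$, put
$$V=\{d>0\mid d_i<2\Gamma d_k\text{ and }|d_i/(d_{i^*}d_i^0)-1|<\kappa\delta\text{ for all }i,k\}.$$
We can cover $\Delta$ by $O(\delta^{-(m-r)})$ of these open convex cones, and by one if $r=m$.

For $d,d'\in V$ we have $d'/d=s\circ(\mathbf1+\xi)$, where $|\xi|=O(\kappa\delta)$, the vector $s$ is constant on each group, and $\max s_i\leqslant4\Gamma^2\min s_i$. By (4.1), $\sigma(\tilde\lambda_z\circ(\mathbf1+\xi))\geqslant\sigma_0\delta'/4$, and the same bound holds for $\lambda^+$ in place of $\tilde\lambda_z$. Multiplication by $s$ preserves $K^*$ and reduces $\sigma(\lambda)/|\lambda|$ by a factor of at most $4\Gamma^2$. So $V$ is admissible, and Lemma 4.1 applies.

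(ii) Put $\rho=\delta^{1-1/q}$. Then $\rho^2\leqslant\delta\leqslant\rho$, and
$$\rho E^{1/q}\leqslant\delta+E\qquad(E\geqslant0).\tag{4.2}$$
Let $H=\{t\in\mathbb R^m\mid t_m=0\}$ and $W=\{t\in H\mid|t|<\kappa\rho\}$. We can cover $\Delta$ by $O(\rho^{-(m-1)})$ cones generated by sets $d^0\circ(\mathbf1+W)$. Since $\delta\rho^{m-2}=\delta^{\alpha(q)}$, it suffices to cover each of these by $O(\rho/\delta)$ admissible cones.

Fix $d^0$. Consider the points $z=(a,d)\in\widehat Z$ normalised by $d=d^0\circ(\mathbf1+t_z)$, with $t_z\in W$. Let $S$ consist of those with $a\ne0$ and $h_z<1/2$. For $z\in S$, Moreau's decomposition reads
$$\hat y_z=(1-h_z^2)^{1/2}u_z+h_z\lambda_z,\qquad(u_z,\lambda_z)\in\mathcal N.$$
Thus $|\hat y_z-u_z|\leqslant2h_z$. Put $\nu_z=\lambda_z\circ u_z$. We shall use
$$(\mathbf1+t)/(\mathbf1+t')=\mathbf1+t-t'+O(\kappa^2\delta)\qquad(t,t'\in W).\tag{4.3}$$

*Step 1.* We claim that for $z,z'\in S$ and $\zeta=t_z-t_{z'}$,
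$$\rho|\nu_z-\nu_{z'}|=O(h_z+h_{z'}+|\nu_z\cdot\zeta|).\tag{4.4}$$
Write $z=(a,d)$ and $z'=(a',d')$. Choose $\theta\in(0,1)$ with $\theta|a/d|=(1-\theta)|a'/d'|$, and let $(a'',d'')=\theta z+(1-\theta)z'$. Then $a''/d''$ is a positive multiple of
$$\begin{aligned}w&=\hat y_z\circ d/d''+\hat y_{z'}\circ d'/d''\\&=u_z\circ(\mathbf1+(1-\theta)\zeta)+u_{z'}\circ(\mathbf1-\theta\zeta)+O(h_z+h_{z'}).\end{aligned}$$
By Lemma 2.3, $w\notin-\operatorname{int}K$. Since $K^*$ is generated by its boundary, there is $(u,\lambda)\in\mathcal N$ with $\lambda\cdot w\geqslant0$.

Put $E=-\lambda\cdot u_z-\lambda\cdot u_{z'}$. By roundness, each of $\nu_z$, $\nu_{z'}$, $\lambda\circ u_z$ and $\lambda\circ u_{z'}$ is within $O(E^{1/q})$ of $\lambda\circ u$. So $\lambda\cdot w\geqslant0$ gives
$$E\leqslant|\nu_z\cdot\zeta|+O(\kappa\rho E^{1/q})+O(h_z+h_{z'}).$$
For small $\kappa$, (4.2) and $\delta=O(h_z)$ yield $E=O(h_z+h_{z'}+|\nu_z\cdot\zeta|)$. Finally $\rho|\nu_z-\nu_{z'}|=O(\delta+E)$ by (4.2), which proves (4.4).

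*Step 2.* For $t,\xi\in H$ define
$$D_z(t)=h_z+|\nu_z\cdot(t-t_z)|,\qquad\|\xi\|_t=\max\Big\{\frac{|\xi|}{\rho},\ \sup_{z\in S}\frac{|\nu_z\cdot\xi|}{D_z(t)}\Big\},$$
where an empty supremum is zero. We claim that for $t\in W$ the unit ball of this norm has volume at least a constant times $\delta\rho^{m-2}$. This is clear if $S$ is empty. Otherwise, note that
$$|\nu_z\cdot(t_z-t_{z'})|\leqslant D_z(t)+D_{z'}(t)+2\kappa\rho|\nu_z-\nu_{z'}|.$$
For small $\kappa$, (4.4) therefore gives $\rho|\nu_z-\nu_{z'}|=O(D_z(t)+D_{z'}(t))$. Choose $z'$ with $D_{z'}(t)\leqslant2\inf_{z\in S}D_z(t)$. If $|\xi|\leqslant\rho$ and $|\nu_{z'}\cdot\xi|\leqslant\delta$, then $|\nu_z\cdot\xi|=O(D_z(t))$ for every $z\in S$, and so $\|\xi\|_t=O(1)$. As $|\nu_{z'}|\leqslant1$, the claim follows.

*Step 3.* If $\|t'-t\|_t\leqslant s<1$, then $|D_z(t')-D_z(t)|\leqslant sD_z(t)$ for all $z\in S$. Hence
$$(1+s)^{-1}\|\cdot\|_t\leqslant\|\cdot\|_{t'}\leqslant(1-s)^{-1}\|\cdot\|_t.\tag{4.5}$$
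Let $B(t)=\{t'\in H\mid\|t'-t\|_t<\kappa/4\}$, and choose a maximal family of disjoint balls $B(t^j)$ with $t^j\in W$. They lie in the Euclidean ball of radius $\rho$. By Step 2 there are $O(\rho/\delta)$ of them.

For each $t\in W$, the ball $B(t)$ meets some $B(t^j)$. Applying (4.5) at a common point gives $\|\cdot\|_{t^j}\leqslant2\|\cdot\|_t$, and so $\|t-t^j\|_{t^j}<\kappa$. Thus the open convex sets
$$W_j=\{t\in W\mid\|t-t^j\|_{t^j}<\kappa\}$$
cover $W$.

*Step 4.* It remains to show that the cone generated by $d^0\circ(\mathbf1+W_j)$ is admissible. Let $t,t_z\in W_j$ and put $\mathbf1+\xi=(\mathbf1+t)/(\mathbf1+t_z)$, so that $|\xi|\leqslant4\kappa\rho$.

Suppose first that $z\in S$. Then $D_z(t^j)\leqslant h_z+\kappa D_z(t^j)$, so $D_z(t^j)\leqslant2h_z$ and $|\nu_z\cdot(t-t_z)|\leqslant4\kappa h_z$. By (4.3), $\nu_z\cdot\xi=O(\kappa h_z)$. For a unit vector $u\in-\partial K$, put $s=|u-u_z|$. Roundness and (4.2) give, for small $\kappa$,
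$$\begin{aligned}-u\cdot(\tilde\lambda_z\circ(\mathbf1+\xi))&\geqslant\gamma s^q-|\nu_z\cdot\xi|-s|\xi|+\tfrac12h_z(\sigma_0-|\xi|)\\&\geqslant(\gamma-4\kappa)s^q+\tfrac12\sigma_0h_z-O(\kappa h_z)\ \geqslant\ \sigma_0\delta'/4.\end{aligned}$$
Hence $\sigma(\tilde\lambda_z\circ(\mathbf1+\xi))\geqslant\sigma_0\delta'/4$. If $h_z\geqslant1/2$, the same bound follows directly from (4.1). It also holds for $\lambda^+\circ(\mathbf1+t)$.

All these vectors have bounded norm. So, for a suitable $\varepsilon>0$, the cone $M$ contains $\lambda^+/d^0$ and every required $\mu_z$. Lemma 4.1 finishes the argument. ∎

## 5. Lower bounds for Duality I and Duality II

In the examples below, $f,l,g$ are affine and $X'=\{x\mid l(x)>0\}$, so (A1) and (A2) hold for every $K$.

Call $K$ *flat of order $q$* at $(\bar u,\bar\lambda)\in\mathcal N$ if
$$\operatorname{dist}(\bar u+b,-K)=O(|b|^q)\quad\text{for small }b\perp\bar\lambda.$$
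For $q=\infty$ we require this distance to vanish for small $b$.

**Theorem 5.1.** *Let $K$ be flat of order $q\in[2,\infty]$ at a pair $(\bar u,\bar\lambda)$ in which $\bar\lambda$ has no zero coordinate. There is $c>0$ with the following property. For every small $\delta$, some linear fractional program satisfying* (A1)–(A3) *and $l(X)\subset\Delta$ has a $\delta$-proper solution $\bar x$ such that every feasible solution of* (D1) *or* (D2) *with value $F(\bar x)$ has size at least $c\delta^{-\alpha(q)}$.*

**Proof:** Put $y=\bar u+2\Gamma\delta\bar\lambda$, so that $|y|\leqslant2$. Let $\bar d_i=1$ if $\bar\lambda_iy_i>0$, and $\bar d_i=\Gamma$ otherwise. For $x=(\beta,\xi)\in\mathbb R\times\mathbb R^m$ define
$$f(x)=y\circ\xi,\qquad l(x)=\xi+(1-\beta)\bar d,\qquad X=\{\beta\leqslant1,\ \beta\mathbf1\leqq\xi\leqq\Gamma\beta\mathbf1\}.$$
Then (A3) holds and $l(X)=[1,\Gamma]^m$. On $X$ the quotient $\xi_i/l_i(x)$ lies in $[\beta,\Gamma\beta]$ if $\bar d_i=1$, and in $[0,\beta]$ otherwise. Hence
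$$\bar\lambda\cdot F(x)\geqslant\beta\,\bar\lambda\cdot y=2\Gamma\delta\beta\geqslant\delta|F(x)|.$$
So $\bar x=0$ is $\delta$-proper, and $F(\bar x)=0$.

Each $d\in[1,\Gamma]^m$ equals $l(1,d)$, and $F(1,d)=y$. If a valid pair $(\mu,v)$ serves $d$, then by (3.2) the vector $\mu\circ d$ lies in
$$Q=\{\lambda\in K^*\mid\lambda\cdot y\geqslant0\}.$$
Let $\lambda\in Q$ be a unit vector. Then $|\lambda\cdot\bar u|\leqslant2\Gamma\delta$. If $b\perp\bar\lambda$ and $|b|$ is a small fixed multiple of $\delta^{1/q}$, then
$$\lambda\cdot b\leqslant\operatorname{dist}(\bar u+b,-K)+2\Gamma\delta=O(\delta).$$
Thus the component of $\lambda$ orthogonal to $\bar\lambda$ is $O(\delta^{1-1/q})$. It follows that the coordinates of $\lambda$ are bounded away from zero, and that $Q\cap\{|\lambda|\leqslant\Gamma\}$ has volume $O(\delta^{\alpha(q)})$.

Scale $\mu$ so that $|\mu\circ d|=1$ at one served point of the cube. Then all $|\mu_i|$ are bounded away from zero, and $|\mu\circ d|\leqslant\Gamma$ on the cube. So each pair serves a part of the cube of volume $O(\delta^{\alpha(q)})$, and the bound follows. ∎

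**Remark 5.1.** With $\delta=0$, the point $\bar x$ above is weakly efficient and $Q$ is the ray through $\bar\lambda$. Infinite families are therefore unavoidable in Theorem 3.2(i).

Let $N_K(\delta)$ be the supremum, over all programs satisfying (A1)–(A3) and $l(X)\subset\Delta$ and all their $\delta$-proper solutions $\bar x$, of the least size of a strict solution of (D2) with value $F(\bar x)$.

**Corollary 5.1.** *Suppose that $\mathbb R^m_+\setminus\{0\}\subset\operatorname{int}K$. As $\delta\to0$, the number $N_K(\delta)$ lies between positive multiples of $\delta^{-m/2}$ and $\delta^{-(m-1)}$. Its order is $\delta^{-(m-1)}$ if $K$ is polyhedral, and the same is then true for* (D1)*. Its order is $\delta^{-\alpha(q)}$ if $K$ is an invertible linear image of the $q$-norm cone, $2\leqslant q<\infty$.*

**Proof:** All nonzero vectors of $K^*$ are positive. Every $K$ is flat of order $2$ where an inscribed ball touches the boundary of $-K$. A polyhedral cone is flat of order $\infty$ inside a facet. The $q$-norm cone is flat of order $q$ along $-(1,1,0,\dots,0)$, and flatness is preserved by invertible linear maps. Now combine Theorems 3.2, 4.1 and 5.1. ∎

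Theorem 5.1 concerns our two duals. We finally show that the exponent $m/2$ cannot be lowered by combining linear inequalities in any other way. Say that a system of affine inequalities in $(a,d)$ *certifies* the value $0$ if it holds at $(f(x),l(x))$ for all $x\in X$, and has no solution with $d\in\Delta$ and $a/d\in-K\setminus\{0\}$. A strict dual solution of value $0$ and size $N$ gives such a system of $N$ inequalities.

**Theorem 5.2.** *Let $m\geqslant3$ and let $K$ be round of order $2$. There is $c>0$ with the following property. For every small $\delta$, some linear fractional program satisfying* (A1)–(A3) *and $l(X)\subset\Delta$ has a $\delta$-proper solution of value $0$, and every system certifying this value has at least $c\delta^{-m/2}$ inequalities.*

**Proof:** By roundness, either member of a pair in $\mathcal N$ determines the other, continuously by compactness. In particular $\partial K^*$ contains no open piece of a hyperplane. So there is $(\bar u,\bar\lambda)\in\mathcal N$ such that $\bar\lambda$ has no zero coordinate. Put $\nu=\bar\lambda\circ\bar u\neq0$ and $\mu_s=\bar\lambda\circ e^{s\nu}$.

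There are $c_1,s_0>0$ such that, for $(u,\lambda)\in\mathcal N$ near $(\bar u,\bar\lambda)$ and $0\leqslant s\leqslant s_0$,
$$u\cdot(\lambda\circ e^{s\nu})\geqslant c_1s,\qquad\sigma(\lambda\circ e^{-s\nu})\geqslant c_1s,\qquad\lambda/\mu_s\in\Delta.\tag{5.1}$$
The first inequality holds because $(\lambda\circ u)\cdot\nu$ is close to $|\nu|^2$. For the second, every unit $u'\in-\partial K$ satisfies
$$\begin{aligned}-u'\cdot(\lambda\circ e^{-s\nu})&\geqslant\gamma|u-u'|^2-s|u-u'|+s(\lambda\circ u)\cdot\nu-O(s^2)\\&\geqslant s(\lambda\circ u)\cdot\nu-O(s^2).\end{aligned}$$
The last assertion holds because $\lambda/\mu_s$ is close to $\mathbf1$.

Let $h>0$ be small, $I=\lfloor s_0/h\rfloor-1$ and $\tau=h^3$. The unit vectors of $\partial K^*$ form a Lipschitz manifold of dimension $m-2$. So we can choose, in the above neighbourhood, at least a constant times $h^{-(m-2)/2}$ pairs whose vectors $\lambda$ are at mutual distance at least $\sqrt h$. For two of them, roundness gives
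$$\sigma\big(\tfrac12(\lambda+\lambda')\big)\geqslant\gamma|\lambda-\lambda'|^2/4\geqslant\gamma h/4.\tag{5.2}$$

For each chosen pair and each $i=1,\dots,I$, define a *test point of layer $i$* by
$$(\tau^i\,d\circ u,\ d),\qquad d=\lambda/\mu_{ih}.$$
The number of test points is at least a constant times $h^{-m/2}$. Let $Y$ be the convex hull of $\bar z=(0,\bar\lambda/\mu_{(I+1)h})$ and all midpoints of two distinct test points. Parametrise the affine hull of $Y$ by $x\in\mathbb R^n$, let $(f,l)$ be this affine bijection, and let $g\leqq0$ be the facet inequalities of $Y$. Then (A3) holds and $l(X)\subset\Delta$.

We estimate the margin at $\bar z$. Define the *level* of a midpoint as the smaller of its two layers, and give $\bar z$ level $I+1$. By (5.1), (5.2) and concavity, there is $c_2>0$ such that, for $1\leqslant i\leqslant I$,
$$\sigma(\mu_{ih}\circ d)\geqslant c_2h\quad\text{for every generator }(a,d)\text{ of level at least }i.\tag{5.3}$$

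Write an arbitrary $(a,d)\in Y$ as a convex combination of the generators. Let $\theta_i$ be the total weight of those of level at most $i$. For a small constant $\kappa>0$, let $i\leqslant I$ be the first index with $\theta_i>\kappa h$, or let $i=I$ if there is none. Put $\mu=\mu_{(i+\kappa)h}$. Since $\theta_{i-1}\leqslant\kappa h$, (5.3) gives
$$\sigma(\mu\circ d)\geqslant c_2h-O(\kappa h)\geqslant c_2h/2.$$

By the first inequality of (5.1), the test points of layers at most $i$ contribute at least $\frac12\theta_ic_1\kappa h\tau^i$ to $\mu\cdot a$. If $i=I$, there are no other test points. If $i<I$, then $\theta_i>\kappa h$, while the others contribute $O(\tau^{i+1})=O(h^3\tau^i)$. In both cases $\mu\cdot a\geqslant0$ for small $h$.

Now apply (2.1) with $\lambda=\mu\circ d$ and $y=a/d$. It shows that the point corresponding to $\bar z$ is $c_3h$-proper for a constant $c_3>0$. Take $h=\delta/c_3$.

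Every test point has $d\in\Delta$ and $a/d\in-K\setminus\{0\}$, so it violates some inequality of a certifying system. No inequality is violated by two test points, because their midpoint lies in $Y$. ∎

## 6. Conclusion

For compact feasible sets, the two duals of [3] extend without gap to every pointed closed convex cone with interior, under (A1)–(A3). Their strict forms reach exactly the properly efficient solutions, so other efficient solutions are covered only in the weak sense.

We leave three questions open. Does the bound of Theorem 4.1(ii) also hold for (D1)? What is the order of $N_K(\delta)$ for cones which are neither round nor polyhedral, such as the positive semidefinite cones? Finally, do $O(\delta^{-m/2})$ inequalities suffice for every cone if general certifying systems are allowed?
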